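# Variable Bandwidths in Place of Higher-Order Kernels: Minimax Rates for Gaussian Kernel Estimators in a Besov Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order kernels reduce bias but can produce negative density estimates. The classical alternative keeps a nonnegative kernel and gives each observation its own bandwidth. We determine how far this alternative can go for the Gaussian kernel. Over a sufficiently large ball of densities in $\mathcal B^r_{\infty,q}(\mathbb R^d)$, $r>2$, supported in a fixed cube, the best $L_p$ risk attainable with data-driven bandwidths is $n^{-\alpha}$ up to logarithmic factors, where

$$\alpha=\min\Big\{\frac r{2r+d},\ \frac2d,\ \frac{2+1/p}{d+2}\Big\}.$$

When the first term is strictly the smallest, the unrestricted minimax rate is attained with no logarithmic loss. Variable bandwidths therefore match higher-order kernels at every smoothness if and only if $d\le2+2/p$. In contrast, a bandwidth function that is independent of the sample cannot improve on $n^{-2/(4+d)}$ at any density in the ball, even if it uses the true density. We also obtain minimax uniform rates for all $r>2$ and $d$ on compact sets where the density is positive. For a compactly supported joint density of smoothness above two, we construct a univariate local constant regression estimator with positive weights and the uniform rate of a higher-order kernel.

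**Keywords and phrases.** bias reduction, variable bandwidth, Besov space, minimax rate, local constant estimation

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G07, 62G08, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$, and let $\phi_t$ denote the $N(0,tI_d)$ density. Given positive bandwidths $\mathbf h=(h_1,\dots,h_n)$, the variable kernel estimator of Breiman et al. (1977) is

$$\hat f_{\mathbf h}(x)=\frac1n\sum_{i=1}^n\phi_{h_i^2}(x-X_i).\tag{1}$$

It is a probability density for every $\mathbf h$. With equal bandwidths it cannot exploit more than two derivatives of $f$ (Devroye and Penrod (1984)).

Mynbaev and Martins-Filho (2010) reduce bias by means of kernels $M_k$ built from finite differences. Lee (2014) uses them for densities and regressions in a Besov space, with the aim of avoiding negative density estimates. However, if $k\ge2$ and the seed kernel has a finite second moment, then $M_k$ has second moment zero and must change sign. A negative estimate can be truncated (Glad et al. (2003)), but the result is no longer an average of kernels.

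Abramson (1982) found a way to reduce bias within the form (1): taking $h_i$ proportional to $f(X_i)^{-1/2}$ removes the leading bias term. Jones et al. (1994) remove the next term. These expansions are local, and observations in the tails can invalidate them (Terrell and Scott (1992), McKay (1993), Hall et al. (1995)). The strongest rate results that we know for data-driven estimators of this type are those of Giné and Sang (2013). They obtain the minimax uniform rate for four derivatives on $\mathbb R^d$ and six derivatives on $\mathbb R$, on bounded sets where the density stays away from zero. This leaves open whether variable bandwidths reach every order of smoothness, and what they can achieve under a global loss.

Our first contribution is the minimax exponent of the whole class (1), for every $r>2$, every dimension and every $L_p$ loss, over Besov balls of compactly supported densities. The densities may have arbitrary zero sets. The class attains the minimax rate at all smoothness levels exactly when $d\le4$ for $L_1$ loss, $d\le3$ for $L_2$ loss, and $d\le2$ for uniform loss.

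Our second contribution shows that these global rates require a different mechanism from Abramson's. Suppose that $h_i=h_n(X_i)$, where the function $h_n$ may depend on $f$ but not on the sample. Then the risk is at least of order $n^{-2/(4+d)}$ at every bounded, compactly supported density.

Our third contribution concerns uniform convergence on compact sets where $f$ is positive. There we attain the minimax rate for all $r>2$ and all $d$. Under a smoothness and support condition on the joint density, we also obtain a regression estimator of the kind sought by Lee (2014): its weights are positive, its denominator is a density, and it converges at the higher-order rate.

The method is to cancel the noise instead of the bias. We start from bandwidths so small that the bias is negligible. Since $\partial_t\phi_t=\frac12\Delta\phi_t$, perturbing them adds a Laplacian to the estimate, and we choose the perturbation by solving a Poisson equation whose source is the sampling error.

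Several ingredients have precedents. A Poisson equation linearizes random matching problems in Caracciolo et al. (2014) and Ambrosio et al. (2019). Dimension four is critical, for a related reason, in the divisible sandpile of Levine et al. (2016). Matching moments with equal weights is the theme of Seymour and Zaslavsky (1984). Our localization is a Whitney-type decomposition in the spirit of Fefferman and Phong (1978).

Section 2 treats density estimation and Section 3 treats regression. Section 4 is a summary. All proofs are in the Appendix.

## 2 A nonparametric density estimator

### 2.1 Besov spaces and two lemmas

Put $c_{k,j}=(-1)^{j+k}\binom{2k}{j+k}$ and $\Delta_v^{2k}f(x)=\sum_{|j|\le k}c_{k,j}f(x+jv)$. For $2k>r$ and $1\le q\le\infty$, the norm of $\mathcal B^r_{\infty,q}(\mathbb R^d)$ is

$$\|f\|_\infty+\Big\{\int\big(|v|^{-r}\|\Delta_v^{2k}f\|_\infty\big)^q\frac{dv}{|v|^d}\Big\}^{1/q},$$

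with a supremum when $q=\infty$. The symbol $\Delta$ without indices denotes the Laplacian.

**Assumption 1:** $X_1,\dots,X_n$ are IID with density $f$.

**Assumption 2:** $r>2$ and $f\in\mathcal F$, the set of densities that vanish outside $[-1,1]^d$ and have $\mathcal B^r_{\infty,q}(\mathbb R^d)$ norm at most $L$.

Fix a non-integer $s\in(2,r]$ with $s/(s+d)>r/(2r+d)$. Then $\mathcal F$ is bounded in the Hölder space $\mathcal C^s$. For $1\le p\le\infty$ define

$$\theta=\min\Big\{\frac12,\frac2d\Big\},\qquad \gamma_p=\min\Big\{\frac2d,\frac{2+1/p}{d+2}\Big\},\qquad \beta_p=\min\Big\{\frac12,\frac s{s+d},\gamma_p\Big\}.$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $a\asymp a'$ means $ca'\le a\le Ca'$. All bounds are for sufficiently large $n$. Under Assumption 2 they are uniform over $\mathcal F$. For a cube $Q$, we write $aQ$ for its concentric dilation by the factor $a$.

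The first lemma splits the support into pieces on which $f$ is nearly constant.

**Lemma 1** *Under Assumption 2, $\{f>0\}$ is a disjoint union of dyadic cubes $Q$, with centers $x_Q$, sides $\rho_Q\le1$ and heights $\lambda_Q=f(x_Q)$, that have the following properties.*

*(a) On $7Q$ we have $\sup f\le2\inf f$ and $|\nabla^jf|\le C\lambda_Q\rho_Q^{-j}$ for $j=1,2$. If $7Q$ meets $7Q'$, then $\rho_Q\asymp\rho_{Q'}$ and $\lambda_Q\asymp\lambda_{Q'}$. In particular, the cubes $7Q$ have bounded overlap.*

*(b) Let $N_Q=n\lambda_Q\rho_Q^d$ and $W=\sum_Q\lambda_Q\min\{1,N_Q^{-\theta}\}\mathbf 1_{7Q}$. Then $\|W\|_p\le C(\log n)^2n^{-\beta_p}$ for $1\le p\le\infty$.*

The second lemma adjusts moments by moving one coordinate only. Let $\mathcal P_D$ be the space of polynomials in $(z,u)\in[-1,1]^d\times[-1,1]$ of degree at most $D\ge2$ in each variable. Let $\mathbf e$ be the vector formed by a basis of $\mathcal P_D$ that is orthonormal for the measure $2^{-d-1}(1-u^2)\,dz\,du$, and put $\mathbf P(z,u)=\int_0^u\mathbf e(z,v)\,dv$. By the Nikolskii and Markov inequalities there is $T=D^{C(d)}$ that bounds $\dim\mathcal P_D$ and, on the cube, the Euclidean norms of $\mathbf e$, $\partial_u\mathbf e$ and $\mathbf P$.

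**Lemma 2** *Consider at most $2N$ points $(z_i,u_i)\in[-1,1]^{d+1}$. Suppose that all eigenvalues of*

$$G=N^{-1}\sum_i(1-u_i^2)\,\mathbf e(z_i,u_i)\mathbf e(z_i,u_i)^\top$$

*are at least $1/4$. If $|\tau-N^{-1}\sum_i\mathbf P(z_i,u_i)|\le T^{-3}/128$, then there are $u_i'\in[-1,1]$ with $N^{-1}\sum_i\mathbf P(z_i,u_i')=\tau$.*

### 2.2 Density estimation

We begin with bandwidths given by a function of the observation.

**Theorem 1** *Suppose that Assumption 1 holds and that $f$ is bounded and vanishes outside $[-1,1]^d$. Let $h_i=h_n(X_i)$, where $h_n$ is a positive measurable function, either deterministic or independent of the sample. Then, for $1\le p\le\infty$,*

$$E\|\hat f_{\mathbf h}-f\|_p\ge c\,n^{-2/(4+d)},$$

*where $c$ depends only on $d$ and $\|f\|_\infty$.*

Theorem 1 covers the square root law computed from the true density, all its clipped or corrected versions, and versions estimated from a separate sample. The next theorem shows that bandwidths which depend on the whole sample can do much better. Put $\mathcal H_n=[n^{-1/d},n]^n$.

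**Theorem 2** *Suppose that Assumptions 1 and 2 hold.*

*(a) With probability at least $1-1/n$ there is $\mathbf h\in\mathcal H_n$ such that, for all $1\le p\le\infty$ and $x\in\mathbb R^d$,*

$$\|\hat f_{\mathbf h}-f\|_p\le(\log n)^Cn^{-\beta_p},\qquad|\hat f_{\mathbf h}(x)-f(x)|\le(\log n)^Cn^{-\beta_\infty}e^{-|x|}.$$

*(b) Let $\tilde f$ be any estimator with values in $L_p$, and let*

$$\hat{\mathbf h}\in\arg\min_{\mathbf h\in\mathcal H_n}\|\hat f_{\mathbf h}-\tilde f\|_p.\tag{2}$$

*Then $E\|\hat f_{\hat{\mathbf h}}-f\|_p\le2E\|\tilde f-f\|_p+(\log n)^Cn^{-\beta_p}$.*

The criterion in (2) is continuous on a compact set, so a measurable minimizer exists. The rule uses $r$ only through the pilot $\tilde f$.

A natural pilot is the fixed bandwidth estimator $\hat f_k$ with kernel

$$M_k(x)=-c_{k,0}^{-1}\sum_{1\le|j|\le k}c_{k,j}|j|^{-d}K(x/j),$$

where $2k>r$ and the seed $K$ is a compactly supported Lipschitz density. Put

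$$\psi_{n,p}=n^{-r/(2r+d)}\quad(p<\infty),\qquad\psi_{n,\infty}=(\log n/n)^{r/(2r+d)}.$$

At bandwidth $h$, the bias of $\hat f_k$ is a constant multiple of $\int K(v)\Delta_{hv}^{2k}f\,dv$, and hence is $O(h^r)$. We use two standard facts (Hasminskii and Ibragimov (1990), Giné and Nickl (2016)). First, a kernel estimator with this bias and $h=\psi_{n,p}^{1/r}$ has $L_p$ risk at most $C\psi_{n,p}$ on $\mathcal F$. Second, when $L$ is large enough, every estimator has maximal risk at least $c\psi_{n,p}$ on $\mathcal F$.

Neither of the two exponents in $\gamma_p$ can be improved.

**Theorem 3** *Suppose that Assumption 1 holds. The bandwidths may be arbitrary measurable functions of the sample, and they may depend on $f$.*

*(a) If $d\ge3$ and $1\le p<d/2$, then for every bounded density $f$,*

$$E\|\hat f_{\mathbf h}-f\|_p\ge c\,(\log n/n)^{2/d}.$$

*This remains true if the Gaussian kernel is replaced by any spherically symmetric density.*

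*(b) For every $d$ there is an infinitely differentiable density $f$, supported in $[-1,1]^d$, such that for $1\le p\le\infty$,*

$$E\|\hat f_{\mathbf h}-f\|_p\ge c\,(\log n)^{-3}n^{-(2+1/p)/(d+2)}.$$

*The constants may depend on $f$ and $p$, but not on the bandwidths.*

Part (a) comes from the gaps in the sample, and part (b) from the zeros of the density. We can now state the main result. Let

$$\mathcal R_{n,p}=\inf_{\mathbf h}\sup_{f\in\mathcal F}E\|\hat f_{\mathbf h}-f\|_p,$$

where the infimum is over all measurable maps from the sample to $(0,\infty)^n$.

**Theorem 4** *Let $r>2$ and $1\le p,q\le\infty$, and let $L$ be sufficiently large.*

*(a) If $r/(2r+d)<\gamma_p$, then $\mathcal R_{n,p}\asymp\psi_{n,p}$.*

*(b) If $r/(2r+d)\ge\gamma_p$, then $c(\log n)^{-3}n^{-\gamma_p}\le\mathcal R_{n,p}\le(\log n)^Cn^{-\gamma_p}$.*

*The rule (2) with pilot $\hat f_k$ attains both upper bounds. The relation $\mathcal R_{n,p}\asymp\psi_{n,p}$ holds for every $r>2$ if and only if $d\le2+2/p$. For $p=1$ and a given $r>2$, it holds if and only if $r(d-4)<2d$.*

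Both obstructions disappear when the loss is confined to a set on which the density is positive.

**Theorem 5** *Suppose that Assumption 1 holds and that $f\in\mathcal B^r_{\infty,q}(\mathbb R^d)$ with $r>2$. Let $\mathcal G$ be a compact set on which $f>0$. Give $\hat f_k$ the bandwidth $\psi_{n,\infty}^{1/r}$, and let $\hat{\mathbf h}$ minimize $\sup_{\mathcal G}|\hat f_{\mathbf h}-\hat f_k|$ over $\mathcal H_n$. Then*

$$\sup_{x\in\mathcal G}|\hat f_{\hat{\mathbf h}}(x)-f(x)|=O_P(\psi_{n,\infty}).$$

This extends the rates of Giné and Sang (2013) to every order and dimension. Their bandwidths have a closed form, whereas ours solve a minimization problem.

## 3 Local constant estimator

Now let $(X_i,Y_i)$ be IID pairs of real random variables. Let $f$ be the density of $X_i$, and put $m(x)=E[Y_i\mid X_i=x]$ and $g=mf$.

**Assumption 3:** (1) The joint density vanishes outside $[-1,1]^2$ and belongs to $\mathcal B^{r_0}_{\infty,\infty}(\mathbb R^2)$ for some $r_0>2$; (2) $f,g\in\mathcal B^r_{\infty,q}(\mathbb R)$ with $r>2$; (3) $f>0$ on the compact set $\mathcal G$.

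The index $r$ may be arbitrarily larger than $r_0$. With the univariate Gaussian kernel, define

$$\hat g_{\mathbf h}(x)=\frac1n\sum_{i=1}^n\phi_{h_i^2}(x-X_i)Y_i,\qquad\hat m_{\mathbf h}(x)=\frac{\hat g_{\mathbf h}(x)}{\hat f_{\mathbf h}(x)}.$$

Let $\hat g_k$ and $\hat f_k$ be the numerator and denominator of the estimator of Lee (2014), with the kernel $M_k$ above and bandwidth $(\log n/n)^{1/(2r+1)}$. Choose $\hat{\mathbf h}\in[n^{-1/2},n]^n$ to minimize

$$\|\hat f_{\mathbf h}-\hat f_k\|_\infty+\|\hat g_{\mathbf h}-\hat g_k\|_\infty.$$

**Theorem 6** *Under Assumption 3,*

$$\|\hat f_{\hat{\mathbf h}}-f\|_\infty+\sup_{x\in\mathcal G}|\hat m_{\hat{\mathbf h}}(x)-m(x)|=O_P\big((\log n/n)^{r/(2r+1)}\big).$$

The estimator is a convex combination of the responses. Its denominator is a strictly positive probability density, so no trimming is needed. The bandwidths depend on the responses as well as the regressors.

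## 4 Summary

For compactly supported Besov densities of smoothness $r>2$, Gaussian kernels with data-driven variable bandwidths attain the minimax $L_p$ rate when $r/(2r+d)<\gamma_p$. Beyond that point their exponent remains $\gamma_p$. Bandwidth functions that are independent of the sample cannot pass the second-order rate under a global loss. We have not determined the power of the logarithm in Theorem 4(b), and we do not claim an efficient algorithm for (2). The upper bounds are proved for the Gaussian kernel only.

## Appendix - Proofs

### Lemma 1

*Proof.* (a) Call a closed cube of half-side $\rho\le1$ *flat* if $\sup f+\rho^s\le2\inf f$ on it. Let $\varrho(x)$ be the largest half-side of a flat cube centered at $x$, allowing the value zero. Subcubes of flat cubes are flat, so $\varrho$ is 1-Lipschitz in the maximum norm. It is positive exactly where $f$ is.

Take the maximal dyadic cubes $Q$ with $20\rho_Q\le\inf_Q\varrho$. They partition $\{f>0\}$. By maximality $\varrho\le42\rho_Q$ on $Q$, and so $17\rho_Q\le\varrho\le45\rho_Q$ on $7Q$. The cube $7Q$ is flat, and $\rho_Q^s\le\lambda_Q$. These facts give the comparisons.

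Let $P_Q$ be the Taylor polynomial of $f$ at $x_Q$ of degree $\lfloor s\rfloor$. On any fixed dilation of $Q$,

$$|\nabla^j(f-P_Q)|\le C\rho_Q^{s-j},\qquad j=0,1,2.\tag{3}$$

Thus $|P_Q|\le C\lambda_Q$ on $Q$. Equivalence of norms on polynomials, together with (3), gives the derivative bounds.

(b) Fix dyadic numbers $\rho$ and $\lambda$, and consider the class of cubes with $\rho_Q=\rho$ and $\lambda\le\lambda_Q<2\lambda$. Put $\eta=(\lambda/\rho^2)^{1/(s-2)}$ and $\xi=\rho/\eta$, so that $\lambda=\eta^s\xi^2$. We claim that for a nonempty class

$$\xi\le C,\qquad\eta\le C,\qquad\text{the total volume of the class is at most }C\xi.\tag{4}$$

The first bound follows from $\rho^s\le2\lambda$. If $\lambda\le C_1\rho^s$, then $\eta\le C$ and $\xi\ge c$, which proves the rest. Suppose therefore that $\lambda>C_1\rho^s$, with $C_1$ large.

Then $43\rho\le1$ and $(43\rho)^s\le\lambda/4$. The cube of half-side $43\rho$ at $x_Q$ is not flat, so the oscillation of $f$ on it is at least $\lambda/4$. Let $\Xi$ be the maximum of $|\nabla^2f|$ on the 32-fold dilation of this cube. For $|v|_\infty\le43\rho$, Taylor's formula and $f(x_Q\pm32v)\ge0$ give

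$$|\nabla f(x_Q)\cdot v|\le\lambda/16+C\Xi\rho^2.$$

The oscillation is therefore at most $\lambda/8+C\Xi\rho^2$. Hence $\Xi\ge c\lambda/\rho^2$, and in particular $\eta\le C$.

By (3) and equivalence of norms, $\sup_Q|\nabla^2P_Q|\ge c\lambda/\rho^2$ when $C_1$ is large. Apply Markov's inequality to $P_Q$ and use (3) again. On a fixed fraction of $Q$ we get $|\partial_v^2f|\ge\kappa:=c\lambda/\rho^2$, where $v$ is one of the finitely many sums of two coordinate vectors. Since $f\le4\lambda$ on $Q$, it suffices to bound, for each such $v$, the volume of

$$S_v=\{x\in[-1,1]^d:f(x)\le4\lambda,\ |\partial_v^2f(x)|\ge\kappa\}.$$

Divide a chord in direction $v$ into at most $C/\eta$ intervals of length at most $c\eta$. On each of them $\partial_v^2f$ is within $\kappa/4$ of a polynomial of bounded degree. The set where this polynomial has modulus at least $\kappa/2$ covers the relevant part of $S_v$. It consists of a bounded number of intervals, on each of which $|\partial_v^2f|\ge\kappa/4$. On such an interval, the set $\{0\le f\le4\lambda\}$ has length at most $C(\lambda/\kappa)^{1/2}\le C\rho$, as a second divided difference shows. Fubini's theorem gives $|S_v|\le C\rho/\eta$, which proves (4).

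Since $\beta_p\le\theta$, we have $\min\{1,N_Q^{-\theta}\}\le N_Q^{-\beta_p}$. Also $N_Q\asymp n\eta^{s+d}\xi^{2+d}$. By (4) and bounded overlap, the class contributes to $\|W\|_p$ at most

$$Cn^{-\beta_p}\,\eta^{s-\beta_p(s+d)}\,\xi^{2+1/p-\beta_p(2+d)}\le Cn^{-\beta_p}.$$

Cubes with $\lambda_Q\le1/n$ contribute at most $C/n$ in total. Because $\rho\ge c\lambda^{1/2}$, the others fall into $O(\log^2n)$ classes. □

### Lemma 2

*Proof.* For a vector $v$ with $|v|\le T^{-3}/16$, put

$$u_i(v)=u_i+(1-u_i^2)\,v\cdot\mathbf e(z_i,u_i),\qquad\Psi(v)=N^{-1}\sum_i\mathbf P(z_i,u_i(v)).$$

Since $|v\cdot\mathbf e|\le1/2$, each $u_i(v)$ lies in $[-1,1]$. We have $\Psi'(0)=G$ and $\|\Psi'(v)-G\|\le2T^3|v|\le1/8$. The map $v\mapsto v-G^{-1}(\Psi(v)-\tau)$ is therefore Lipschitz with constant $1/2$, and it moves the origin by at most $T^{-3}/32$. It maps the ball into itself and has a fixed point, at which $\Psi(v)=\tau$. □

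### Theorem 1

*Proof.* By conditioning we may take $h_n$ deterministic. Suppose that the risk is at most $\epsilon=\delta n^{-2/(4+d)}$.

We have $\partial_t\phi_t(y)=\phi_t(y)(|y|^2-dt)/(2t^2)$. Hence $\phi_2(y)-\phi_{2+t}(y)\ge c\min\{t,1\}$ on $[-1,1]^d$, and

$$c\,E\min\{h_n(X_1)^2,1\}\le E\int\phi_2\,(f-\hat f_{\mathbf h})\le\epsilon.$$

Thus $P(h_n(X_1)\le\eta)\ge1/2$ for $\eta=C\epsilon^{1/2}<1$.

Write $g_i(x)=\phi_{h_i^2}(x-X_i)$. The Marcinkiewicz–Zygmund inequality gives

$$2E|\hat f_{\mathbf h}(x)-f(x)|\ge E|\hat f_{\mathbf h}(x)-E\hat f_{\mathbf h}(x)|\ge\frac cn\Big[E\Big(\sum_ig_i(x)^2\Big)^{1/2}-\sqrt n\,Eg_1(x)\Big].$$

Cover $[-1,1]^d$ by disjoint cubes $I\subset[-2,2]^d$ of side $\eta$. Let $Z_I$ count the observations in $I$ with $h_i\le\eta$. Each of these has $\int_Ig_i\ge c$, so Minkowski's inequality gives $\int_I(\sum_ig_i^2)^{1/2}\ge c\sqrt{Z_I}$.

By Hölder's inequality, $E\sqrt{Z_I}\ge EZ_I/(1+EZ_I)^{1/2}$. Moreover $\sum_IEZ_I\ge n/2$ and $EZ_I\le Cn\eta^d$. Integrating and summing over $I$ yields

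$$\epsilon+n^{-1/2}\ge c(1+n\eta^d)^{-1/2}\ge c\min\{1,\delta^{-d/4}n^{-2/(4+d)}\}.$$

This is false for small $\delta$ and large $n$. □

### Theorem 2

*Proof.* Let $\mathbb P_n$ be the empirical measure and let $\nu=\mathbb P_n-f\,dy$. Put $D=\lceil\log^2n\rceil$, take $T$ as in Lemma 2, and set $b=T^{12}(\log n)^8$. Thus $b$ is bounded by a power of $\log n$.

We construct a signed measure $\Lambda$ on pairs (location, variance) whose Gaussian mixture is close to $f$. We then reproduce its local moments with the actual observations.

*Step 1: The measure $\Lambda$.* Take the cubes of Lemma 1 and put $t_Q=b^2\rho_Q^2N_Q^{-\theta}$. Call $Q$ *active* if $N_Q^\theta\ge b^3$. For an active cube,

$$b^2(n\lambda_Q)^{-2/d}\le t_Q\le\rho_Q^2/b.\tag{5}$$

Let $U$ be the union of the active cubes. Call $Q$ *interior* if $3Q\subset U$. Every other cube has $N_Q^\theta\le Cb^3$.

Choose a smooth nonnegative partition of unity $\{\chi_Q\}$ on $\{f>0\}$, with $\chi_Q$ supported in $2Q$. Choose smooth functions $\zeta_Q$ supported in $3Q$ and equal to one on $\frac52Q$. Both families can be taken with $j$th derivatives of order $\rho_Q^{-j}$. Let $\chi_0$ be the sum of the $\chi_Q$ over the non-interior cubes. The function $a=\sum_Q\chi_Q\log t_Q$ satisfies

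$$|\nabla^j(a-\log t_Q)|\le C\rho_Q^{-j}\quad\text{on }7Q,\qquad j=0,1,2.$$

Divide each active $Q$ into congruent cubic *cells* $I$, with centers $y_I$ and side $\ell\asymp t_Q^{1/2}$. By (5), $n_I:=n\int_If\ge cb^d$. In particular there are at most $n$ cells. Let $a_I$ be the affine Taylor polynomial of $a$ at $y_I$, so that $|a-a_I|\le Ct_Q/\rho_Q^2$ on $I$. Over $I$ we use the coordinates

$$y=y_I+\ell z/2,\qquad t=\exp\{a_I(y)+Au\},\qquad(z,u)\in[-1,1]^{d+1}.\tag{6}$$

Fix the constant $A$ so large that, for each interior $Q$, all points of $3Q\times[t_Q,2t_Q]$ have $|u|\le1$. For a function $H(y,t)$ and $y\in I$, put

$$\bar H(y)=\frac12\int_{-1}^1H\big(y,e^{a_I(y)+Au}\big)\,du.$$

Let $\Gamma$ be the standard fundamental solution of $-\Delta$, and put $\Gamma_Q(x)=\rho_Q^{2-d}\Gamma(x/\rho_Q)$. For interior $Q$ define $v_Q=\Gamma_Q*(\chi_Q\nu)$, $w_Q=2\zeta_Qv_Q/t_Q$, and

$$\Lambda_Q(H)=\int\chi_Q(y)\Big[\frac1{t_Q}\int_{t_Q}^{2t_Q}H(y,t)\,dt\Big]\nu(dy)+\int w_Q(y)\big[H(y,2t_Q)-H(y,t_Q)\big]dy.$$

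Finally, set

$$\Lambda(H)=\int_U\bar Hf\,dy+\int_U\chi_0\bar H\,d\nu+\sum_{Q\text{ interior}}\Lambda_Q(H).\tag{7}$$

This signed measure is carried by $|u|\le1$. Its total variation is at most $n^C$, since $\|w_Q\|_1\le C\rho_Q^2/t_Q$. Its location marginal is the empirical measure on $U$:

$$\Lambda(H)=\int_UH\,d\mathbb P_n\quad\text{whenever }H\text{ does not depend on }t.\tag{8}$$

*Step 2: Matching moments.* Attach independent uniform variables $u_i\in[-1,1]$ to the observations. By Bernstein's inequality, the sample mean of a bounded function $F(X_i,u_i)$ differs from its expectation by at most

$$C(\log n)^2\big\{(EF^2/n)^{1/2}+\|F\|_\infty/n\big\},\tag{9}$$

except with probability $2e^{-\log^2n}$. We apply (9) to at most $n^C$ deterministic functions, so all these bounds hold together with probability at least $1-1/n$. We work on this event.

Fix a cell $I$, and let $z_i$ be the coordinates of the observations in it. We verify the conditions of Lemma 2 with $N=n_I$ and $\tau=(n/n_I)\Lambda(\mathbf P\mathbf 1_I)$.

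By (9), the cell contains at most $2n_I$ observations. Since $\sup_If\le2\inf_If$, the eigenvalues of $EG$ are at least $1/2$. Each entry of $G-EG$ is at most $CT^2(\log n)^2b^{-1/2}$ in modulus. Hence the eigenvalues of $G$ are at least $1/4$.

The expectation of $n_I^{-1}\sum_{X_i\in I}\mathbf P(z_i,u_i)$ equals the contribution to $\tau$ of the first term of (7). By (9), each coordinate deviates from it by at most $CT(\log n)^2b^{-1/2}$. The same bound holds for the contributions of the terms of (7) that integrate directly against $\nu$.

It remains to treat $w_Q$, for the boundedly many interior $Q$ such that $3Q$ meets $I$. In every dimension,

$$|\Gamma_Q(x)|\le C\rho_Q^{2-d\theta}|x|^{d\theta-d}\qquad\text{for }|x|\le C\rho_Q.$$

We also have $\rho_Q^{2-d\theta}/t_Q=b^{-2}(n\lambda_Q)^\theta$. By Fubini's theorem, the contribution of $w_Q$ to a coordinate of $\tau$ is $\int F\,d\nu$, for a deterministic $F$ with

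$$|F(x)|\le CTb^{-2}(n\lambda_Q)^\theta\lambda_Q^{-1}\,(\ell+|x-y_I|)^{d\theta-d}\,\mathbf 1_{2Q}(x).$$

Since $\theta\le1/2$ and $n_I\asymp n\lambda_Q\ell^d$,

$$(EF^2/n)^{1/2}\le CTb^{-2}n_I^{\theta-1/2}(\log n)^{1/2},\qquad\|F\|_\infty/n\le CTb^{-2}n_I^{\theta-1}.$$

Collecting these bounds gives

$$\Big|\tau-n_I^{-1}\sum_{X_i\in I}\mathbf P(z_i,u_i)\Big|\le CT^2(\log n)^3b^{-1/2}\le T^{-3}/128.$$

Lemma 2 now supplies $u_i'$. Set $h_i^2=\exp\{a_I(X_i)+Au_i'\}$. By (5), $h_i\in[n^{-1/d},1]$. Every $P\in\mathcal P_D$ is the sum of $P(z,0)$ and a linear combination of the coordinates of $\mathbf P$. In view of (8),

$$\frac1n\sum_{X_i\in I}P(z_i,u_i')=\Lambda(P\mathbf 1_I)\qquad\text{for all }P\in\mathcal P_D.\tag{10}$$

*Step 3: From polynomials to kernels.* Put $H_x(y,t)=\phi_t(x-y)$ and $f^\circ(x)=n^{-1}\sum_{X_i\in U}\phi_{h_i^2}(x-X_i)$.

Over a cell $I\subset Q$, the function $H_x$ is entire in the coordinates (6). Let each complex coordinate lie within a small fixed distance of $[-1,1]$. Then $|t|\asymp t_Q$, $|\arg t|\le\pi/4$ and $|y-y_I|\le Ct_Q^{1/2}$, so that

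$$|H_x|\le Ct_Q^{-d/2}\exp(-c|x-y_I|^2/t_Q).$$

Truncating the tensor Chebyshev expansion of $H_x$ gives an element of $\mathcal P_D$ whose error on $[-1,1]^{d+1}$ is at most $Ce^{-cD}$ times this bound. The factor $e^{-cD}$ is smaller than every power of $1/n$. Applying (10) and summing over cells, we obtain

$$|f^\circ(x)-\Lambda(H_x)|\le n^{-1}e^{-|x|}\qquad\text{for all }x.\tag{11}$$

*Step 4: Comparison with $f$.* We may write

$$\Lambda(H_x)-f(x)=\sum_{Q\text{ interior}}\Big[\Lambda_Q(H_x)+\Big(\int\chi_Qf\bar H_x-\chi_Qf(x)\Big)\Big]+\sum_{Q\text{ not interior}}\Big[\int_U\chi_Q\bar H_x\,d\mathbb P_n-\chi_Qf(x)\Big].$$

Consider first the noise term $\Lambda_Q(H_x)$. Put $\bar\phi_Q=t_Q^{-1}\int_{t_Q}^{2t_Q}\phi_t\,dt$. The heat equation gives $\phi_{2t_Q}-\phi_{t_Q}=\frac12t_Q\Delta\bar\phi_Q$. Since $\Delta v_Q=-\chi_Q\nu$,

$$\Lambda_Q(H_x)=\bar\phi_Q*\big(\chi_Q\nu+\Delta(\zeta_Qv_Q)\big)(x)=\bar\phi_Q*R_Q(x),\qquad R_Q=2\nabla\zeta_Q\cdot\nabla v_Q+v_Q\Delta\zeta_Q.$$

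The derivatives of $\zeta_Q$ vanish within distance $\rho_Q/4$ of $2Q$. Hence $R_Q(x)=\int F_x\,d\nu$, with $|F_x|\le C\rho_Q^{-d}\mathbf 1_{2Q}$ and $|\nabla_xF_x|\le n^C$. Applying (9) on a grid of polynomial size gives

$$|\Lambda_Q(H_x)|\le\|R_Q\|_\infty\le C(\log n)^2\lambda_QN_Q^{-1/2}.$$

For the bias term we use the following estimate. Suppose that $g$ is twice continuously differentiable, and that $|\nabla^jg|\le C\lambda\rho^{-j}$ and $|\nabla^j\omega|\le C\rho^{-j}$ near its support for $j=0,1,2$. Then, for all $x$ and $t>0$,

$$\Big|\int g(y)\phi_{te^{\omega(y)}}(x-y)\,dy-g(x)\Big|\le C\lambda t/\rho^2.\tag{12}$$

Indeed, the integral equals $\int J(x+\sqrt t\,z,z)\,dz$, where $J(y,z)=g(y)\phi_{e^{\omega(y)}}(z)$. The function $J$ is even in $z$, satisfies $\int J(x,z)\,dz=g(x)$, and has $|\nabla_y^2J|\le C\lambda\rho^{-2}e^{-c|z|^2}$. Taylor expansion in its first argument proves (12).

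Replacing $a_I$ by $a$ changes $\int\chi_Qf\bar H_x$ by at most $C\lambda_Qt_Q/\rho_Q^2$. Now apply (12) with $g=\chi_Qf$, $t=t_Q$ and $\omega=a-\log t_Q+Au$. The bias term is at most $C\lambda_Qt_Q/\rho_Q^2=Cb^2\lambda_QN_Q^{-\theta}$ in modulus.

For a non-interior $Q$, each cell meeting $2Q$ has side of order $t_Q^{1/2}$ and contains at most $2n_I$ observations. Summing the Gaussian bounds over these cells gives $\int_U\chi_Q\bar H_x\,d\mathbb P_n\le C\lambda_Q$. The term of $Q$ is thus at most $C\lambda_Q\le Cb^3\lambda_Q\min\{1,N_Q^{-\theta}\}$ in modulus.

The Gaussian integrals above occur only for cubes such that $2Q$ meets $U$, and there are at most $Cn$ of these. Their centers lie in $3Q$, and their variances lie between $n^{-C}$ and $C\rho_Q^2/b$. Outside $7Q$ each integral is therefore at most $n^Ce^{-cb}e^{-|x|}$. Together with (11), this proves

$$|f^\circ(x)-f(x)|\le Cb^3W(x)+2n^{-1}e^{-|x|}.\tag{13}$$

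*Step 5: Conclusion.* Give bandwidth one to the observations outside $U$. Their proportion is $1-\int f^\circ\le\|f^\circ-f\|_1$, so they add at most $C\|f^\circ-f\|_1e^{-|x|}$ to the estimate. Part (a) now follows from (13) and Lemma 1(b), because $\beta_1\ge\beta_p$ and $W$ vanishes outside $[-1,1]^d$.

For part (b), the triangle inequality gives

$$\|\hat f_{\hat{\mathbf h}}-f\|_p\le2\|\tilde f-f\|_p+\min_{\mathbf h\in\mathcal H_n}\|\hat f_{\mathbf h}-f\|_p.\tag{14}$$

The minimum is always bounded by a constant, as the choice $h_i\equiv1$ shows. Take expectations and use (a). □

### Theorem 3

*Proof.* (a) Fix a cube $B$ such that every translate of $B$ by a vector of length at most one has probability at least $1/2$. Let $\rho=(\delta\log n/n)^{1/d}$, and let $\pi_y\le C\rho^d$ be the probability of the ball of radius $\rho$ at $y$. Define

$$\omega(y)=(1-\pi_y)^{-n}\,\mathbf 1\{|X_i-y|>\rho\text{ for all }i\},\qquad\varphi(x)=\int_B|x-y|^{2-d}\omega(y)\,dy.$$

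Then $E\omega(y)=1$. Given $\epsilon>0$, we have $\omega\le n^\epsilon$ when $\delta$ is small.

The function $\varphi$ is superharmonic, so its average against a spherically symmetric density centered at $X_i$ is at most $\varphi(X_i)$. With $1/p+1/p'=1$, every choice of bandwidths therefore satisfies

$$S:=\int\varphi f-\int\varphi\,d\mathbb P_n\le\int\varphi\,(f-\hat f_{\mathbf h})\le\|\varphi\|_{p'}\|\hat f_{\mathbf h}-f\|_p.\tag{15}$$

Put $V(y)=\int|v|^{2-d}f(y+v)\,dv$, which is bounded, and let $V_\rho(y)$ be the same integral over $|v|\le\rho$. Given that the ball at $y$ is empty, the observations are IID from $f$ conditioned on its complement. Hence

$$ES=\int_B\Big[V(y)-\frac{V(y)-V_\rho(y)}{1-\pi_y}\Big]dy\ge\int_BV_\rho-C\rho^d\ge c\rho^2.$$

Divide $B$ into congruent cubes with side of order $n^{-\epsilon}$. Changing one observation changes the average of $\omega$ over such a cube by at most $Cn^{(d+1)\epsilon}\rho^d\le n^{-3/4}$, for small $\epsilon$. By the bounded differences inequality, all these averages are at most 2, except with probability $Cne^{-2\sqrt n}$.

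On this event, the subcubes within distance $Cn^{-\epsilon}$ of $x$ contribute at most $Cn^\epsilon n^{-2\epsilon}$ to $\varphi(x)$. The others contribute at most $C\int_B|x-y|^{2-d}dy$. Thus $\varphi(x)\le C(1+|x|)^{2-d}$, and $\|\varphi\|_{p'}\le C$ because $p<d/2$. On the exceptional event, $S\le Cn^\epsilon$. By (15),

$$c\rho^2\le CE\|\hat f_{\mathbf h}-f\|_p+o(\rho^2),$$

which proves (a).

(b) Take a smooth density supported in $[-1,1]^d$ that equals $x_1^2$ on $[-\frac12,\frac12]^d$. Put $\rho=\delta n^{-1/(d+2)}$ and $\sigma=\delta'\rho/\log n$. Choose at least $c\sigma^{1-d}$ disjoint cubes of half-side $\sigma$, centered on $\{0\}\times[-\frac14,\frac14]^{d-1}$. Call such a cube *free* if no observation lies within distance $\rho$ of its center. For small $\delta$, each cube is free with probability at least $1-Cn\rho^{d+2}\ge1/2$. With probability at least $1/3$, therefore, at least a quarter of them are free.

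Let $x$ and $x'$ belong to a free cube with center $y$, and put $R=|X_i-y|\ge\rho$. If $R^2/t\ge C_1\log n$ with $C_1$ large, then

$$\phi_t(x-X_i)\le R^{-d}(R^2/t)^{d/2}e^{-R^2/(8t)}\le1/n.$$

Otherwise, the logarithm of $\phi_t(x-X_i)/\phi_t(x'-X_i)$ is at most $CR\sigma/t\le CC_1\delta'$, which is below $\log2$ for small $\delta'$. For all bandwidths it follows that

$$\hat f_{\mathbf h}(x)\le2\hat f_{\mathbf h}(x')+1/n.$$

However, $f(x)-2f(x')\ge\sigma^2/8$ when $|x_1|\ge\sigma/2$ and $|x_1'|\le\sigma/4$, and $1/n=o(\sigma^2)$. The error is thus at least $\sigma^2/30$ throughout one of these two parts of the cube. Summing over free cubes gives $\|\hat f_{\mathbf h}-f\|_p\ge c\sigma^{2+1/p}$ with probability at least $1/3$. □

### Theorem 4

*Proof.* Theorem 2(b) with pilot $\hat f_k$ gives $\mathcal R_{n,p}\le C\psi_{n,p}+(\log n)^Cn^{-\beta_p}$. In case (a), $\beta_p>r/(2r+d)$, and the unrestricted minimax lower bound completes the proof.

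In case (b), $\beta_p=\gamma_p$, which gives the upper bound. For large $L$, the density of Theorem 3(b) belongs to $\mathcal F$. If $\gamma_p=(2+1/p)/(d+2)$, that result gives the lower bound. If $\gamma_p=2/d$, then $p\le d/4$ and Theorem 3(a) applies.

The inequality $\gamma_p\ge1/2$ is equivalent to $d\le2+2/p$, which proves the first equivalence. For $p=1$, the condition in (a) is $r(d-4)<2d$. When it fails, $d\ge5$ and $\psi_{n,1}\le n^{-2/d}$. Theorem 3(a) then gives $\mathcal R_{n,1}/\psi_{n,1}\to\infty$. □

### Theorem 5

*Proof.* The pilot has error $O_P(\psi_{n,\infty})$ on $\mathcal G$. By the argument for (14), it suffices to find, with probability tending to one, bandwidths whose error on $\mathcal G$ is $o(\psi_{n,\infty})$. Constants may now depend on $f$ and $\mathcal G$.

Choose smooth cutoffs $\chi$ and $\zeta$, compactly supported in $\{f>0\}$, with $\chi=1$ near $\mathcal G$ and $\zeta=1$ near the support of $\chi$. Put $t=b^2n^{-\theta}$. Let $U$ be the union of the grid cells of side $\sqrt t$ that meet the support of $\zeta$. Take $a=\log(t/f)$, which is Abramson's choice, and let $a_I$ be its Taylor polynomial of degree $\lfloor s\rfloor$. Then $|a-a_I|\le Ct^{s/2}$ on $I$.

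Define $\Lambda$ by (7) with a single term $\Lambda_Q$, in which $(\chi_Q,\zeta_Q,t_Q,\Gamma_Q)$ is replaced by $(\chi,\zeta,t,\Gamma)$, and with $\chi_0=1-\chi$. Add the term

$$\int w_0(y)\,[H(y,2t)-H(y,t)]\,dy,$$

where $w_0=O(t)$ is deterministic and supported in $U$. This term preserves (8) and changes $\tau$ by $O(Tt)=o(T^{-3})$. Steps 2 and 3 therefore apply with $\rho_Q=\lambda_Q=1$. Give bandwidth $n$ to the observations outside $U$.

The function $1-\chi$ and the remainder $R_Q$ vanish near $\mathcal G$, so their contributions on $\mathcal G$ are $O(1/n)$. Uniformly on $\mathcal G$, we obtain

$$\hat f_{\mathbf h}=F+(\phi_{2t}-\phi_t)*w_0+O(t^{s/2}+n^{-1}),\tag{16}$$

where

$$F(x)=\frac12\int_{-1}^1\!\int\chi(y)f(y)\,\phi_{te^{Au}/f(y)}(x-y)\,dy\,du.$$

By the heat equation, $F=\chi f+\frac t2\Delta V$, with

$$V(x)=\frac12\int_{-1}^1\int_0^{e^{Au}}\!\!\int\chi(y)\,\phi_{\sigma t/f(y)}(x-y)\,dy\,d\sigma\,du.$$

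By (12), $V=\kappa\chi+O(t)$, where $\kappa=\frac12\int_{-1}^1e^{Au}du$. The substitution $y=x+\sqrt t\,z$ shows that $F$ is bounded in $\mathcal C^s$, uniformly in $t$. So is

$$Z=\tfrac t2\Delta(V-\kappa\chi)=F-\chi f-\tfrac{t\kappa}2\Delta\chi,$$

and $Z=F-f$ on $\mathcal G$.

Let $S$ denote convolution with $t^{-1}\int_t^{2t}\phi_v\,dv$. Fix an integer $l>s$ and choose

$$w_0=-\zeta\sum_{j=0}^{l-1}(1-S)^j(V-\kappa\chi)=O(t).$$

Omitting the factor $\zeta$ changes (16) by $O(1/n)$ on $\mathcal G$. Convolution with $\phi_{2t}-\phi_t$ is the operator $\frac t2S\Delta$, so the second term of (16) becomes $-Z+(1-S)^lZ$.

The function $(1-S)^lZ$ is an average of $l$-fold differences of $Z$, with Gaussian steps of size $\sqrt t$. It is therefore $O(t^{s/2})$. The error on $\mathcal G$ is thus $O(b^sn^{-\min\{s/4,s/d\}}+n^{-1})$. This is $o(\psi_{n,\infty})$, because $s/4>1/2$ and $s/d>r/(2r+d)$. □

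### Theorem 6

*Proof.* Apply Theorem 2(a) to the joint density, with $d=2$ and smoothness $r_0$. Here $\beta_\infty=1/2$. With probability tending to one, there is $\mathbf h\in[n^{-1/2},n]^n$ for which the bivariate estimator has error at most $(\log n)^Cn^{-1/2}e^{-|y|}$ at every $(x,y)$.

Integrating the bivariate estimator against $dy$ and $y\,dy$ gives $\hat f_{\mathbf h}$ and $\hat g_{\mathbf h}$. Hence

$$\|\hat f_{\mathbf h}-f\|_\infty+\|\hat g_{\mathbf h}-g\|_\infty\le4(\log n)^Cn^{-1/2}.$$

The responses are bounded and $f,g\in\mathcal B^r_{\infty,q}$. The standard kernel bounds therefore give

$$\|\hat f_k-f\|_\infty+\|\hat g_k-g\|_\infty=O_P\big((\log n/n)^{r/(2r+1)}\big).$$

By the argument for (14), $\hat f_{\hat{\mathbf h}}$ and $\hat g_{\hat{\mathbf h}}$ converge uniformly at the same rate. Since $\inf_{\mathcal G}f>0$, so does their ratio on $\mathcal G$. □
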